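# Recursively Optimal Reinforcement Learning: One Power of 1/ε per Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical agents often aim for recursive optimality, in which every subtask is solved well given the solutions of its children. Jong and Stone (2008) sketched a sample complexity bound for their R-MAXQ algorithm that is exponential in the height $h$ of the hierarchy, and they suspected it of being loose. We study the number of time steps on which an online learner fails to follow a recursively $\epsilon$-optimal policy. For each fixed $h\ge1$, discount $\gamma\ge0.9$, sufficiently many states and actions, and sufficiently small $\epsilon$, the minimax number is
$$\tilde\Theta\!\left(\frac{|S||A|}{\epsilon^{h+2}(1-\gamma)^{h+3}}\right).$$
The lower bound applies to every learner, even for a chain of single-exit subtasks with no goal rewards. The upper bound comes from an algorithm that classifies composite actions as known or unknown at each state. An exponential lower bound also holds when subtasks are judged only by their returns. Finally, we give a deterministic problem on which R-MAXQ settles for half the reward of the recursively optimal policy, whatever its sample threshold.

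## 1. Introduction

A reinforcement learning (RL) agent must gather its own data, so its cost is naturally measured by the number of time steps on which it behaves poorly (Kakade, 2003). For a flat discounted problem with states $S$ and actions $A$, this cost is $\tilde\Theta(|S||A|/(\epsilon^2(1-\gamma)^3))$ at small $\epsilon$ (Lattimore & Hutter, 2012; Zhang et al., 2021). This paper determines the corresponding cost of recursive optimality.

Recursive optimality is the solution concept of the MAXQ framework (Dietterich, 2000). Each subtask optimizes its own return without regard to its caller, which makes subtask policies reusable. A recursively optimal policy may earn less than a globally optimal one, so it is usually regarded as the more modest goal.

Jong and Stone (2008) pursued this goal by combining MAXQ with the optimistic models of R-MAX (Brafman & Tennenholtz, 2002). Their analysis, which they present as a rough sketch, allows model error to grow at each level. It multiplies the R-MAX bound by the $2h$-th power of a factor that involves the horizon and the number of subtask exits. With the other parameters fixed, the result is $\epsilon^{-3}$ times a power of $\log(1/\epsilon)$. They left open whether particular classes of hierarchies admit better bounds.

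We show that the height belongs in the exponent of $1/\epsilon$, even for single-exit chains. Under the definition in Section 2, no learner attains the sketched rate once $h\ge2$. The cause is not the growth of model error. A parent's best choice can hinge on a choice that its child faces with probability about $\epsilon(1-\gamma)$. That choice can hinge on an equally rare choice of a grandchild, and so on. An event that contributes almost nothing to the root's value can therefore decide what the root should do.

Section 2 defines the problem. Section 3 gives an algorithm, and Section 4 bounds its sample complexity for every hierarchy. Section 5 contains the matching lower bound, a lower bound stated in terms of returns, and the counterexample to R-MAXQ. It can be read directly after Section 2. Sections 6 and 7 cover related work and conclusions.

## 2. Hierarchies of Near-Optimal Policies

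The environment is a Markov decision process (MDP) with finite state set $S$, finite primitive action set $A$, and discount $\gamma\in(0,1)$. Executing $b\in A$ in state $s$ produces an *outcome* $(r,s')$, with reward $r\in[0,1]$, from an unknown distribution $p_{s,b}$. Each $p_{s,b}$ has at most $B$ outcomes, where $B$ is known. Randomly rounding rewards to $\{0,1\}$ preserves all values, so $B=2|S|$ is always available. The learner experiences a single infinite trajectory.

We use the hierarchies of Jong and Stone (2008). There is a finite set $C$ of composite actions, forming a rooted acyclic graph above the primitives. Each $a\in C$ has children $A^a$, terminal states $T^a$, and a goal reward $\tilde R^a:T^a\to[0,1/(1-\gamma)]$. The root has no terminal states. A composite action calls children until one returns in a state of $T^a$.

A *decision* is a pair $(a,s)$ with $a\in C$ and $s\notin T^a$. The available children $A^a(s)$ are the primitive children and the composite children $b$ with $s\notin T^b$. We assume this set is nonempty at every decision. The height $h(a)$ is $0$ if all children of $a$ are primitive, and otherwise exceeds the largest height of a composite child by one. The height $h$ of the hierarchy is that of its root.

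A hierarchical policy $\pi$ assigns a child $\pi^a(s)\in A^a(s)$ to each decision. Let $V^a_\pi(s)$ be the expected discounted reward that $a$ collects from $s$ until it terminates, including its own goal reward.

**Definition.** A policy $\pi$ is *recursively $\epsilon$-optimal* if, at every decision $(a,s)$, no replacement of $\pi^a$ alone raises $V^a_\pi(s)$ by more than $\epsilon$. A learner has *sample complexity $N$* if, in every MDP, with probability at least $1-\delta$, one can delete at most $N$ time steps so that on each remaining interval of consecutive steps its choices agree with some recursively $\epsilon$-optimal policy.

At $\epsilon=0$ this is Dietterich's recursive optimality. Jong and Stone do not formally define the approximate version. Ours accepts any near-optimal solution of each subtask, so the learner never has to resolve a near tie. As in Kakade's setting, an interval begins from whatever state, and here also whatever call stack, the earlier steps produced.

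Throughout, we write
$$\eta=\epsilon(1-\gamma)\le1 .$$
A *normalized* value is a value multiplied by $1-\gamma$. Normalized values lie in $[0,1]$, and the tolerance $\epsilon$ becomes $\eta$.

## 3. The PROBE-Q Algorithm

R-MAX treats an insufficiently sampled primitive action as ending the trajectory. Our algorithm, PROBE-Q, does the same for composite actions, with a standard that becomes stricter at each level. Set
$$\xi=\eta/13,\qquad \kappa=\min\{B,1/\xi\},\qquad \theta_k=\kappa\,\xi^{k+2}.$$
Thus $\theta_0\le\xi$, and $\theta_k\le\xi^2$ for $k\ge1$. For a positive integer $J$, define
$$\ell=J+\ln\frac{16|S||A||C|}{\delta},\qquad \beta=8B\ell,\qquad F=3|S||A|(J+1)\beta,$$
$$L=\lceil 8F/\theta_h\rceil,\qquad N=\lceil 2L/(1-\gamma)\rceil .$$
We use the least $J$ for which $2^J>N$. It exists because $N$ grows only quadratically in $J$.

**Primitive models.** Let $n(s,b)$ be the largest power of two not exceeding the number of recorded outcomes of $(s,b)$, or $0$ if there are none. Let $\hat p_{s,b}$ be the empirical distribution of the first $n(s,b)$ outcomes, with mean reward $\hat r_{s,b}$. Put $w=w(s,b)=\min\{1,\beta/n(s,b)\}$. The action $b$ reports
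$$\hat R^b(s)=(1-w)\hat r_{s,b},\qquad \hat P^b(s,s')=\gamma(1-w)\hat p_{s,b}(s'),\qquad U^b(s)=w .$$
An unsampled pair has $w=1$, so its empirical distribution is never needed.

**Composite models.** We process composite actions in order of increasing height. Each $a$ solves two Bellman equations on $S\setminus T^a$:
$$\hat V^a(s)=\max_{b\in A^a(s)}\Big[\hat R^b(s)+\sum_{s'}\hat P^b(s,s')\hat V^a(s')\Big],\tag{1}$$
$$W^a(s)=\max_{b\in A^a(s)}\Big[U^b(s)+\sum_{s'}\hat P^b(s,s')W^a(s')\Big].\tag{2}$$
On $T^a$ we set $\hat V^a=\tilde R^a$ and $W^a=0$. Let $\hat\pi^a$ and $\chi^a$ be maximizing policies for (1) and (2), respectively. The decision $(a,s)$ is *known* if
$$W^a(s)\le\theta_{h(a)} .$$

At an unknown decision, $a$ reports $\hat R^a(s)=0$, $\hat P^a(s,\cdot)=0$ and $U^a(s)=W^a(s)$. At a known decision, with $b=\hat\pi^a(s)$, its reports satisfy
$$X^a(s)=X^b(s)+\sum_{s'\notin T^a}\hat P^b(s,s')X^a(s').\tag{3}$$
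Here $X$ stands for $\hat R$, for $U$, or for $\hat P(\cdot,x)$ with $x\in T^a$. For $x\notin T^a$ we set $\hat P^a(s,x)=0$. Equation 3 is the usual option-model recursion (Sutton et al., 1999). Every row of every $\hat P^b$ sums to at most $\gamma$, so (1)–(3) have unique solutions.

**Acting.** The learner follows $\hat\pi$, without recording data, until it meets an unknown decision. It then runs Algorithm 1 and afterwards resumes from its current call stack.

**Algorithm 1** PROBE$(a,s)$

```
leader ← a
repeat
    descend to a primitive action b, choosing as follows:
        a descendant of the leader facing an unknown decision becomes the leader
        the leader chooses by χ; its descendants choose by π̂
    toss an alarm coin with success probability w(current state, b)
    execute b and record the outcome
    toss a stop coin with success probability 1 − γ
until either coin succeeds or the current leader terminates
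recompute all models
```

## 4. Analysis of PROBE-Q

**Theorem 1.** *For every hierarchy of height $h\ge0$, every $0<\epsilon\le1/(1-\gamma)$ and every $\delta\in(0,1)$, PROBE-Q has sample complexity*
$$N=O\!\left(13^h\,(1+B\eta)\,\frac{|S||A|\,\ell^2}{\epsilon^{h+2}(1-\gamma)^{h+3}}\right),\qquad \ell=O\!\left((h+1)\log\frac{2|S||A||C|B}{\delta\eta(1-\gamma)}\right).$$

The factor $1+B\eta$ is bounded when $B$ is bounded, and in general once $\epsilon\le1/(|S|(1-\gamma))$.

We first compare the empirical and true dynamics. We then show that the known decisions extend to a recursively $\epsilon$-optimal policy, and finally we count the probes.

**Accurate models.** We use two standard facts about the empirical distribution $\hat p$ of $n$ independent draws from $p$.

- If $p$ has at most $B$ outcomes, then $\Pr[\mathrm{KL}(\hat p\|p)>x]\le(n+1)^Be^{-nx}$ (Cover & Thomas, 2006, Theorem 11.2.1).
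- For a fixed function $f$ with values in $[0,1]$, the second inequality in (4) below holds with probability at least $1-3e^{-\ell}$ (Audibert et al., 2009, Theorem 1).

For a composite action $a$ of height $0$, let $v^a$ be its true normalized optimal value function, equal to $(1-\gamma)\tilde R^a$ on $T^a$. Put $f_a(r,s')=(1-\gamma)r+\gamma v^a(s')$. Call the current model *accurate* if every pair with $n=n(s,b)\ge1$ satisfies, for every such $f=f_a$,
$$\mathrm{KL}(\hat p_{s,b}\|p_{s,b})\le\frac{2B\ell}{n},\qquad |\hat p_{s,b}f-p_{s,b}f|\le\sqrt{\frac{2\ell\operatorname{Var}_{\hat p_{s,b}}f}{n}}+\frac{3\ell}{n}.\tag{4}$$

We may regard the recorded outcomes of each pair as drawn in advance. By a union bound, (4) holds for all pairs and all powers of two below $2^J$, except with probability $|S||A|J(1+3|C|)e^{-\ell}\le\delta/4$. Lemmas 1–4 concern a fixed accurate model.

**Trials.** A *trial* executes $a$ from $s$ under some rule for choosing children. At each primitive step an alarm coin is tossed first. An alarm ends the trial, and that step's outcome is not part of the trial's record. Otherwise an outcome is drawn, after which a stop coin ends the trial with probability $1-\gamma$. The trial also ends when $a$ terminates, and the rule may end it earlier.

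A trial ended by the stop coin *wins* with probability equal to the last reward. A trial ended by termination of $a$ in $x$ wins with probability $(1-\gamma)\tilde R^a(x)$. No other trial wins. Without alarms or early endings, the probability of winning is exactly the normalized value.

Write $\hat{\mathbb P}$ and $\mathbb P$ for the laws of a trial with outcomes drawn from $\hat p$ and from $p$. Both use the alarm probabilities $w$. The record may include further coins, provided they have the same conditional law in both cases.

**Lemma 1.** *For any trial, let $\alpha=\hat{\mathbb P}(\mathrm{alarm})$. Every event $E$ of its record satisfies*
$$\Big|\sqrt{\hat{\mathbb P}(E)}-\sqrt{\mathbb P(E)}\Big|\le\tfrac12\sqrt\alpha .$$
*In particular, $|\hat{\mathbb P}(E)-\mathbb P(E)|\le\sqrt\alpha$ and $\mathbb P(\mathrm{alarm})\ge\alpha/4$.*

*Proof.* Apply the chain rule to $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)$. A step with $w=1$ contributes nothing. By (4), a step with $w<1$ contributes at most $2B\ell/n=w/4$. A trial has at most one alarm, so $\hat{\mathbb E}\sum_t w(s_t,b_t)=\alpha$. The divergence is therefore at most $\alpha/4$. Now use data processing and the inequality $\mathrm{KL}(P\|Q)\ge\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. ∎

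For a stationary policy $\sigma$ of $a$, define the *$\sigma$-trial* as follows. The action $a$ follows $\sigma$, and its proper descendants follow $\hat\pi$. The trial is *cut* when a proper descendant is about to make an unknown decision, which we denote by $(b,s')$.

**Lemma 2.** *Among $\sigma$-trials from $(a,s)$, the choice $\sigma=\hat\pi^a$ maximizes $\hat{\mathbb P}(\mathrm{win})$. Every $\sigma$-trial satisfies*
$$\hat{\mathbb P}(\mathrm{alarm})+\hat{\mathbb E}\big[W^b(s')\,\mathbf 1_{\mathrm{cut}}\big]\le W^a(s).\tag{5}$$
*A probe from $(a,s)$ has $\hat{\mathbb P}(\mathrm{alarm})=W^a(s)$.*

*Proof.* Run a child $c$ from $s$ under $\hat\pi$, cutting at the first unknown decision, including its own. Under $\hat{\mathbb P}$:

- $(1-\gamma)\hat R^c(s)$ is the probability of winning by the stop coin during this call;
- $\hat P^c(s,x)$ is the probability of returning in $x$ with the trial still running;
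- $U^c(s)$ is the probability of an alarm plus the expected value of $W$ collected at a cut.

For primitive actions and unknown decisions these statements are the definitions. At known decisions they follow by induction on height, since the described quantities satisfy (3), whose solution is unique.

Hence (1) is, up to normalization, the Bellman equation for maximizing the winning probability. Likewise (2) is the Bellman equation for maximizing the left side of (5), and equality holds for $\sigma=\chi^a$. A probe is the $\chi^a$-trial, continued at a cut by a probe from $(b,s')$. The last claim follows by another induction on height. ∎

**Lemma 3.** *Suppose the proper descendants of $a$ follow any policy that agrees with $\hat\pi$ at known decisions. If $(a,s)$ is known, then following $\hat\pi^a$ from $s$ is within $\epsilon$ of optimal for $a$ in the true MDP.*

*Proof.* **Height $k\ge1$.** Consider any $\sigma$-trial from $(a,s)$. At a cut, $W^b(s')>\theta_{h(b)}\ge\theta_{k-1}$. Since $\theta_{k-1}\le1$, inequality (5) gives
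$$\alpha\le\theta_k\le\xi^2,\qquad \hat{\mathbb P}(\text{alarm or cut})\le\theta_k/\theta_{k-1}=\xi .$$
The true execution of $\sigma$ can be coupled to agree with the trial under $\mathbb P$ until an alarm or a cut. Its normalized value $v_\sigma$ thus lies between $\mathbb P(\text{win})$ and $\mathbb P(\text{win, alarm or cut})$. By Lemma 1,
$$\hat{\mathbb P}(\text{win})-\xi\le v_\sigma\le\hat{\mathbb P}(\text{win})+2\xi .$$
Since $\hat\pi^a$ maximizes $\hat{\mathbb P}(\text{win})$, it loses at most $3\xi\le\eta$.

**Height $0$.** There are no cuts, but $\theta_0$ may exceed $\xi^2$, so we use variances. Write $v=v^a$ and $f=f_a$. For each state $x$ and child $b$, define
$$g=v(x)-p_{x,b}f\in[0,1],\qquad \Delta=\hat p_{x,b}f-p_{x,b}f,\qquad \nu=\operatorname{Var}_{\hat p_{x,b}}f .$$
For a $\sigma$-trial, let $\langle\varphi\rangle$ be the $\hat{\mathbb P}$-expected sum of $\varphi$ over its steps without an alarm. Such steps have $w=\beta/n$, so
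$$\langle\ell/n\rangle\le\frac{\alpha}{8B}\le\frac{\theta_0}{8B}\le\frac{\xi^2}{8}.$$

Let $Z_t=v(s_t)$ while the trial runs. When it ends, freeze $Z$ at the last reward after a stop, at $v(x)$ after termination in $x$, and at its current value after an alarm. Then $Z_t\in[0,1]$. On a step without an alarm, its increment has mean $\Delta-g$ and second moment at least $\nu$. Summing the means gives
$$\hat{\mathbb P}(\text{win})\le v(s)+\langle\Delta\rangle-\langle g\rangle\le\hat{\mathbb P}(\text{win})+\alpha.\tag{6}$$
On such a step, $(1-Z_t)^2$ increases in expectation by at least $\nu-2|\Delta|$. Writing $D=\langle|\Delta|\rangle$, we obtain $\langle\nu\rangle\le1+2D$. By (4) and Cauchy–Schwarz,
$$D\le\frac\xi2\sqrt{1+2D}+\frac{3\xi^2}8\le\frac\xi2(1+D)+\frac{3\xi^2}8 .$$
Hence $D\le\xi$ for every $\sigma$.

A truly optimal policy has $g=0$ along its trial, and $\alpha\le\theta_0\le\xi$. By (6), its winning probability is at least $v(s)-2\xi$. The same lower bound then holds for $\hat\pi^a$, and (6) gives $\langle g\rangle\le3\xi$ for the $\hat\pi^a$-trial.

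To transfer this bound to the true MDP, raise a *flag* with probability $g$ at each step without an alarm. Then $\hat{\mathbb P}(\text{some flag or alarm})\le4\xi$, and Lemma 1 gives
$$\mathbb P(\text{some flag or alarm})\le\big(2\sqrt\xi+\tfrac12\sqrt\xi\big)^2=\tfrac{25}{4}\xi .$$
This also bounds the probability of a flag in the true trial with alarms removed. In that trial, telescoping shows that the expected number of flags is the normalized loss of $\hat\pi^a$. After the first flag, the expected number of further flags is zero or is the loss from the next state, so it is at most $1$. The loss from $s$ is therefore at most $\frac{25}{2}\xi\le\eta$. ∎

**Lemma 4.** *Some recursively $\epsilon$-optimal policy of the true MDP agrees with $\hat\pi$ at every known decision.*

*Proof.* We construct $\pi$ in order of increasing height. Given $\pi$ below $a$, consider the true semi-Markov problem of $a$, restricted to choose $\hat\pi^a(s)$ whenever $(a,s)$ is known. Let $\pi^a$ be a stationary optimal policy of this restricted problem.

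One admissible rule follows an unrestricted optimal policy until the first known decision of $a$, and follows $\hat\pi^a$ from then on. By Lemma 3, this rule loses at most $\epsilon$ from any state. The policy $\pi^a$ is at least as good as every admissible rule, including history-dependent ones. ∎

*Proof of Theorem 1.* Consider the first $L$ probes, or all probes if there are fewer. Besides the event that ensures (4), we use three events.

First, take the stop coins from one independent sequence. Except with probability $e^{-L/4}$, its first $N$ coins include $L$ successes. The probes under consideration then last at most $N<2^J$ steps in total. The model is therefore accurate before and after each of them.

Second, give each triple $(s,b,n)$, for $n\in\{0,1,2,4,\dots,2^{J-1}\}$, its own sequence of alarm coins. Take the first $\max\{n,1\}$ coins of every sequence. Their expected total number of successes is at most $F/3$, so it exceeds $2F/3$ with probability at most $e^{-F/9}$. Once a triple has used these coins, $n(s,b)$ changes at the end of the current probe. The triple thus contributes at most one further alarm. Altogether there are fewer than $F$ alarms.

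Third, a probe begins at an unknown decision. If the model is accurate, Lemmas 1 and 2 show that its conditional alarm probability is at least $\theta_h/4$. For $j\le L$, let $I_j=1$ if probe $j$ ends in an alarm, begins with an inaccurate model, or never begins, and let $I_j=0$ otherwise. The sum of the $I_j$ stochastically dominates a binomial variable with mean $L\theta_h/4\ge2F$. It is thus at least $F$, except with probability $e^{-F/4}$.

Since $L\ge F\ge48\ell$, all four events hold together with probability at least $1-\delta$. On their intersection, $L$ probes would produce both fewer than $F$ and at least $F$ alarms. So there are fewer than $L$ probes, they occupy at most $N$ steps, and the model is always accurate.

Delete those steps. On each remaining interval the model is fixed, and the learner makes only known decisions, following $\hat\pi$. Lemma 4 supplies the required policy. The stated order of $N$ follows from $B/\kappa\le1+B\eta$. ∎

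The height would play no role if samples could be requested at will. Suppose every pair has $m$ independent samples, where
$$m\ge\frac{2\big(B\ln(m+1)+\ln(|S||A|/\delta)\big)}{\epsilon^2(1-\gamma)^3}.$$
With probability at least $1-\delta$, each empirical distribution has divergence at most $\eta^2(1-\gamma)/2$ from the true one. Every alarm-free trial then has divergence at most $\eta^2/2$. By Pinsker's inequality, every $V^a_\pi$ is estimated within $\epsilon/2$. This standard simulation argument shows that a recursively optimal policy of the empirical model is recursively $\epsilon$-optimal at any height. The cost established next is the cost of reaching the relevant states.

## 5. Lower Bounds

We compare PROBE-Q first with arbitrary learners. We then consider a criterion based on returns, and finally examine R-MAXQ.

### 5.1. PROBE-Q versus Arbitrary Learners

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $h\ge1$, $\gamma\ge0.9$, $\eta\le1/1536$, $\delta\le1/4$, $|S|\ge4(h+2)$ and $|A|\ge3$. There is a hierarchy of height $h$ on which every learner has sample complexity at least*
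$$\frac{c}{h\,32^h}\cdot\frac{|S||A|\,\ln(1/\delta)}{\epsilon^{h+2}(1-\gamma)^{h+3}} .$$
*The composite actions form a chain, each non-root one has a single reachable terminal state, and all goal rewards are zero. The bound holds for MDPs with known deterministic rewards and $B=3$.*

**The MDPs.** Put
$$\lambda=32\eta\le\tfrac1{48},\qquad q=\frac{1-\gamma}{\gamma},\qquad K=|A|-2,\qquad d=\Big\lfloor\frac{|S|}{h+2}\Big\rfloor-1 .$$
A *sojourn at rate $\rho$ toward $y$* pays $\rho$ per step, moves to $y$ with probability $q$, and otherwise stays in place. Since $\gamma q=1-\gamma$, a complete sojourn has normalized reward $\rho/2$ and expected discount $1/2$.

There are choice states $x_{k,i}$, prize states $y_k$ and dispatch states $z_i$, for levels $0\le k\le h$ and columns $1\le i\le d$. The initial state is $z_1$, which we also call $y_{h+1}$. Any remaining states are unreachable and lead to $z_1$.

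The primitive actions are `idle`, `odd` and `even`$_1,\dots,$`even`$_K$. At $x_{k,i}$, an action is a *try* if its name matches the parity of $k$. Every other action *waits*. The dynamics are as follows.

- At $y_k$, for $k\le h$, every action performs a sojourn at rate $1$ toward $y_{k+1}$.
- Waiting at $x_{k,i}$ performs a sojourn toward $y_{k+1}$. Its rate is $\gamma/24$ for $k=0$, $2\gamma\lambda/3$ for $0<k<h$, and $\lambda/3$ for $k=h$.
- At $x_{0,i}$, the try `even`$_j$ pays $0$. It moves to $y_0$ with probability $\mu_{ij}$ and otherwise to $y_1$.
- At $x_{k,i}$ with $0<k<h$, a try pays $0$. It moves to $x_{k-1,i}$ with probability $\lambda$ and otherwise to $y_{k+1}$.
- At $x_{h,i}$, a try pays $0$ and stays in place with probability $1-q$. Otherwise it moves as in the previous item.
- At $z_i$, every action pays $0$ and moves to $x_{h,i}$ or $z_{i+1}$ with equal probability. From $z_d$ it always moves to $x_{h,d}$.

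Let $\mu_\pm=1/24\pm3\eta$. In the MDP $M_0$, every $\mu_{ij}$ equals $\mu_-$. In $M_{ij}$, the single entry $\mu_{ij}$ is raised to $\mu_+$, and we call column $i$ *special*. No column of $M_0$ is special.

**The hierarchy.** The composite actions are $a_0,\dots,a_h$, with root $a_h$. The children of $a_k$ are `idle`, the tries of level $k$, and $a_{k-1}$ if $k\ge1$. For $k<h$, the nonterminal states of $a_k$ are the choice and prize states of levels at most $k$. Its only exit is $y_{k+1}$.

Because of the parity rule, all primitive children of $a_k$ wait at $x_{k-1,i}$. So $a_k$ can reach its prize $y_k$ quickly only if its child chooses to try.

**Lemma 5.** *In each of these MDPs, every recursively $\epsilon$-optimal policy has $a_k$ try at $x_{k,i}$ if and only if column $i$ is special. In a special column with $0<k<h$, the normalized value of $a_k$ at $x_{k,i}$ is at least $7\gamma\lambda/16$.*

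*Proof.* All values here are normalized. Starting with a try below the top level, the exit is reached with expected discount at least $7/8$. Indeed, the discount is at least $\gamma(1-\lambda)$ at levels $0<k<h$, and it equals $\gamma(1-\mu_{ij}/2)$ at level $0$, where $\mu_{ij}\le1/18$.

At level $0$, waiting is worth $\gamma/48$. A try is worth $\gamma\mu_\pm/2=\gamma/48\pm3\gamma\eta/2$. The difference exceeds $\eta$, which proves the claim for $k=0$.

Let $k\ge1$ and assume the claim for $k-1$. At $x_{k-1,i}$, the action $a_k$ either waits or calls $a_{k-1}$. Let $R$ and $D$ be the resulting reward and expected discount up to arrival at $y_k$, and put $Y=R+D/2$. If the column is special and $a_k$ calls its child, then $D\ge7/8$, so $Y\ge21/48$. In every other case the result is a sojourn with $R<1/48$ and $D=1/2$, so $Y<13/48$.

For $k<h$, trying at $x_{k,i}$ is worth $\gamma\lambda Y$, and waiting is worth $\gamma\lambda\cdot16/48$. In a column that is not special, waiting is better by more than $\gamma\lambda/16>\eta$. In a special column, trying and then calling the child beats every alternative by at least $5\gamma\lambda/48>\eta$. This proves both assertions at level $k$.

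At the root, let $u$ be the value of $z_1$. Waiting and trying at $x_{h,i}$ are worth, respectively,
$$\frac\lambda6+\frac u2\qquad\text{and}\qquad \frac\lambda2\Big(Y+\frac{Du}2\Big)+\frac{(1-\lambda)u}2 .$$
Both are at most $(\lambda+u)/2$. Since $u$ is at most the largest value of a top choice state, $u\le\lambda\le1/48$. Both expressions increase with $u$, so the worse choice loses at least their difference evaluated at the optimal $u$. Trying minus waiting equals
$$\frac\lambda2\Big[Y-\frac13-u\Big(1-\frac D2\Big)\Big].$$
This is below $-\lambda/32=-\eta$ in a column that is not special. In a special column, when the child is called, it is at least $\lambda/24>\eta$. ∎

*Proof of Theorem 2.* Suppose a learner has sample complexity $N$. Let $\tau$ be the time of its $(\lfloor N\rfloor+1)$-st try at a top choice state, with $\tau=\infty$ if there is none.

In $M_0$, Lemma 5 requires every such try to be deleted, so $\Pr_0(\tau<\infty)\le\delta$. In $M_{ij}$, the state $x_{h,i}$ is almost surely visited infinitely often, whatever the learner does. Every step spent waiting there must be deleted, so $\Pr_{ij}(\tau<\infty)\ge1-\delta$.

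Let $N_{ij}$ count the executions of `even`$_j$ at $x_{0,i}$ before $\tau$. The two MDPs differ only at this pair. Apply the chain rule to the history stopped at $\min\{\tau,t\}$, apply data processing to the event $\{\tau\le t\}$, and let $t\to\infty$. With $\mathrm{kl}$ denoting Bernoulli divergence, we get
$$\mathbb E_0[N_{ij}]\;\mathrm{kl}(\mu_-,\mu_+)\ge\mathrm{kl}(\delta,1-\delta)\ge\tfrac13\ln(1/\delta).$$
Moreover,
$$\mathrm{kl}(\mu_-,\mu_+)\le\frac{36\eta^2}{\mu_+(1-\mu_+)}\le902\eta^2 .\tag{7}$$

A top-level try descends with probability $q\lambda$. Each intermediate level then permits at most one try, which descends with probability $\lambda$. Level $0$ also permits at most one try before the trajectory returns to the top. Hence $\sum_{i,j}\mathbb E_0[N_{ij}]\le Nq\lambda^h$, and
$$N\ge\frac{dK\ln(1/\delta)}{2706\,\eta^2q\lambda^h}.$$
Finally, $d\ge|S|/(2h+4)$ and $K\ge|A|/3$. ∎

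The proof counts only primitive actions at top choice states. It therefore also applies to a learner that may disregard the hierarchy, free of charge, at every other state.

### 5.2. Returns versus Choices

One might prefer to judge each subtask by what it earns, as Kakade (2003) judges a flat agent. Let $\underline V^a(s)$ be the smallest value of $V^a_\pi(s)$ over recursively $\epsilon$-optimal policies $\pi$. Consider any learner that acts through the hierarchy, possibly at random.

Call a time step *deficient* if it includes a decision $(a,s)$ at which the expected discounted return that $a$ goes on to collect, given the history, is below $\underline V^a(s)-\epsilon$. This criterion does not penalize exceeding the benchmark. Using an exactly recursively optimal policy as the benchmark could only make more steps deficient.

**Theorem 3.** *Let $h\ge2$, $\gamma\ge0.9$ and $\eta\le1/1536$. There are two MDPs with $2h+2$ states and three primitive actions, and a hierarchy of height $h$ with zero goal rewards, such that the following holds. Every learner acting through the hierarchy has, in one of the two MDPs and with probability at least $3/8$, at least $c\,32^{-h}\eta^{-(h+1)}$ deficient steps. Here $c>0$ is an absolute constant.*

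*Proof.* Keep levels $0,\dots,h-1$ of $M_0$ and $M_{11}$, with $d=K=1$, and start at $x=x_{h-1,1}$. Redirect the waiting sojourn at $x$ to a new state $y'$, terminal for $a_0,\dots,a_{h-1}$. Let $y'$ perform a sojourn toward $x$ at rate $1$, and let $y_h$ perform one at rate $0$. The root has two children. One is $a_{h-1}$. The other is a composite action that executes `idle` and is nonterminal only at $y'$ and $y_h$. Lemma 5 still applies below the root.

At the start of a call to $a_{h-1}$, let $t$ be the number of steps it waits at $x$ before trying, with $t=\infty$ if it never tries during that call. Put $\phi=\mathbb E[\gamma^t\mid\text{history}]$. Waiting reveals nothing about the MDP, so $\phi$ is the same function of the history in both MDPs.

Suppose $\phi>1/16$. In $M_0$, every recursively $\epsilon$-optimal policy waits at $x$. The root's normalized value $v$ satisfies $v\ge1/4+v/4$, so $v\ge1/3$. If $v^*\ge v$ is the flat optimum at $x$, a try is worth at most $\lambda+v^*/2<v^*$. Hence waiting is globally optimal and $v^*=v$. The learner's root therefore loses at least
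$$\phi\,(v/2-\lambda)>\tfrac1{16}\cdot\tfrac7{48}>\eta ,$$
and the step is deficient in $M_0$.

Suppose instead that $\phi\le1/16$. A try is worth at most $\gamma\lambda$ to $a_{h-1}$, so its normalized return is at most
$$(1-\phi)\gamma\lambda/3+\phi\gamma\lambda\le3\gamma\lambda/8 .$$
In $M_{11}$, its benchmark is at least $7\gamma\lambda/16$ by Lemma 5. The shortfall is at least $\gamma\lambda/16>\eta$, so the step is deficient in $M_{11}$.

Each call makes at most one try at level $0$, and does so with probability at most $\lambda^{h-1}$. Let $n=\lfloor1/(7216\,\eta^2\lambda^{h-1})\rfloor$. By (7), the two laws of the first $n$ calls have divergence at most $1/8$, and hence total variation distance at most $1/4$. Let $E$ be the event that $\phi>1/16$ in at least half of these calls. Then $\Pr_0(E)+\Pr_{11}(E^c)\ge3/4$. In one of the MDPs, there are thus at least $n/2$ deficient steps with probability at least $3/8$. ∎

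### 5.3. PROBE-Q versus R-MAXQ

R-MAXQ models a primitive pair with fewer than $m$ samples as paying $V^{\max}$ and ending the trajectory, where $V^{\max}$ bounds the optimal value. It uses the empirical model elsewhere and follows a recursively optimal policy of the result. We assume its dynamic programs are solved exactly, with the discount included in the primitive transition models.

A child that prefers an optimistic reward may give up an exit that its parent values much more. Optimism in the child then becomes pessimism in the parent.

**Theorem 4.** *For every $\gamma>2/3$ and $V^{\max}\ge1/(1-\gamma)$, there are a deterministic MDP and a hierarchy of height $1$, with one single-exit subtask and zero goal rewards, such that the following holds. For $\epsilon<1$, every recursively $\epsilon$-optimal policy earns reward $1$ on every step from the initial state. For every $m\ge1$, R-MAXQ earns $1/2$ on all but finitely many steps.*

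*Proof.* Let $H=1/(1-\gamma)$, and let $k\ge1$ be the least integer with $\gamma^kV^{\max}<H/2$. Then $\gamma^kV^{\max}\ge\gamma H/2>1$.

The states are $s_0,\dots,s_k$ and $z$, and the initial state is $s_0$. At $s_j$, the action `left` moves to $z$, `right` moves to $s_{j+1}$ (with $s_{k+1}=z$), and `stay` remains in place. At $z$, every action moves to $s_0$ and pays $1$. At $s_0$, `left` pays $1$ and `stay` pays $1/2$. All other rewards are $0$. The subtask `WALK` has children `left` and `right` and terminates at $z$. The root has children `WALK` and `stay`.

At $s_0$, `left` is worth $1$ to `WALK` and `right` is worth $0$. Given `left`, always calling `WALK` is worth $H$ to the root, whereas staying is worth $H/2$. This proves the first claim.

Call $s_j$ *learned* once both `left` and `right` have been executed there $m$ times. At an unlearned state, `WALK` chooses an undersampled action, because a fully sampled one is worth at most $\max\{1,\gamma V^{\max}\}<V^{\max}$. Let $j$ be the first unlearned index. Since $\gamma^jV^{\max}>1$, a call from $s_0$ moves right to $s_j$ and takes an undersampled action there.

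At the end of the call in which $s_j$ becomes learned, `right` has been executed there exactly $m$ times. If $j<k$, then $s_{j+1}$ has had only $m$ visits and is still unlearned. The index $j$ therefore advances one step at a time, and it equals $k$ after at most $2mk$ calls.

At that point, `WALK` reports reward $\gamma^kV^{\max}<H/2$ at $s_0$, together with zero probability of returning. The root can obtain model value at least $H/2$ from `stay`, so it stays. The data used by `WALK` never change again. Thus `WALK` is called only finitely often, and the agent eventually stays at $s_0$ forever. ∎

PROBE-Q avoids this failure because Equation 2 tracks uncertainty separately from reward. A decision remains unknown while some choice leads to enough uncertainty, however unattractive that choice currently appears.

## 6. Related Work

The hierarchy formalism and the composition of reward and transition models are those of Jong and Stone (2008), who built on Dietterich (2000) and Sutton et al. (1999). Theorem 4 shows that their sketched convergence guarantee fails as stated. It has no bearing on their experimental findings.

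Much later theory takes option policies as given (Brunskill & Li, 2014; Fruit & Lazaric, 2017) or exploits repeated substructure (Wen et al., 2020). Robert et al. (2023) give a lower bound of order $\epsilon^{-2}$ for two-level goal-conditioned learning. Drappo et al. (2024) bound regret when both levels are learned, assuming that locally optimal options are jointly optimal and paying concentrability factors.

The closest recent work is that of Jonsson et al. (2026). They observe that subtask policies with nearly equal values can induce very different high-level dynamics. For two-level episodic problems, they obtain an $\epsilon^{-2}$ policy identification bound under assumptions that tie a subtask's exit distribution and external reward to its suboptimality. We make no such assumptions and allow any height, under a different criterion. We are not aware of an earlier lower bound for recursive optimality whose exponent grows with the height.

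Several of our tools come from flat RL. Separate exploration and exploitation policies go back to Kearns and Singh (1998). Ménard et al. (2021) showed the value of planning with uncertainty rewards of order $1/n$, which our alarm probabilities imitate. The variance calculation in Lemma 3 follows the approach of Lattimore and Hutter (2012) and Azar et al. (2013). Waiting states, which supply one horizon factor in Theorem 2, also appear in the lower bound of Lattimore and Hutter. The change-of-measure argument is standard for bandits (Mannor & Tsitsiklis, 2004; Kaufmann et al., 2016). The ingredients specific to this paper are the chain of decisive rare choices, the height-dependent test for known decisions, and the extension of those decisions to a complete policy.

## 7. Conclusions

In the worst case, each level of a hierarchy multiplies the cost of learning recursively $\epsilon$-optimal behavior by a factor of order $1/(\epsilon(1-\gamma))$. In the parameter range of Theorem 2, and when $B\ge3$ and $B\epsilon(1-\gamma)$ is bounded, our bounds agree up to logarithms and a factor $2^{O(h)}$. Restricting subtasks to one exit, removing goal rewards, and restricting the hierarchy to a chain do not remove this cost.

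The lower bounds rely on asking subtasks to do their own jobs well. They do not apply when only the root's return matters, since a flat learner then suffices. Nor do they apply when a parent is judged only against whatever its children currently do. Although a recursively optimal policy never earns more than a globally optimal one, learning to follow it can take exponentially longer.
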